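# The Stability Boundary of Delay-Enabled Adaptive Learning under Weak Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay-enabled learner of Yuan and Zhou identifies linearly time-varying parameters under a small-gain condition. For any fixed tuning, that condition fails when the regressor amplitude becomes small. This paper determines what happens then. The regressors are exciting on average, and are either finite sums of sinusoids or bounded, cyclostationary, exponentially φ-mixing processes. If the averaged adaptation matrix has a nonreal eigenvalue, the learner is mean-square unstable at all small amplitudes, whatever its delay $h$ and time constant $\tau$. If that matrix is diagonalizable with real eigenvalues, the limiting stability boundary is $\tau+h^2/(6\tau+3h)=\ell_c$, where $\ell_c$ is an explicit Perron eigenvalue. Random fluctuations of the regressor contribute to $\ell_c$ however weak the excitation is. For a single parameter, we also find the almost-sure boundary and the boundary for every positive moment. Two design results follow under pathwise persistent excitation and a bounded regressor derivative. In the nonreal case, $\tau$ must grow as the inverse square of the amplitude, with a sharp constant. In the diagonalizable real case, which suitably unequal adaptation gains always produce, one tuning is mean-square stable at every nonzero amplitude up to the nominal one.

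## 1. Introduction

The conventional adaptive estimator tolerates a loss of signal strength. Scaling down a persistently exciting (PE) regressor slows convergence but does not destroy it (Ioannou and Sun, 2012). Weak excitation is equivalent to a small adaptation gain, and its theory is well established. Stability is decided by the real parts of the eigenvalues of an averaged matrix (Riedle and Kokotović, 1985; Kosut et al., 1987). A corresponding result holds for the least-mean-squares (LMS) algorithm with dependent random regressors (Guo et al., 1997).

Less is known when the update has dynamics of its own. Multistep tracking laws go back at least to Benveniste (1987), and Ahlén et al. (2004) studied their mean-square behavior for independent regressors and for white inputs. Jin et al. (2026) treat momentum LMS with nonstationary data. Yarotsky and Velikanov (2025) give convergence criteria for gradient methods with strictly stable memory and independent samples. Vastola (2026) shows that sparse gradient arrivals can destabilize the variance of a learning rule whose mean is stable. Most recently, Yuan and Zhou (2026) fed a filtered, delayed difference of the parameter estimate back into the conventional estimator. Their learner identifies ramps exactly under a sufficient small-gain condition.

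We ask whether this learner, once tuned, also tolerates a loss of signal strength. The small-gain test cannot answer, because the gain of the conventional subsystem diverges as the amplitude decreases. The classical averaging test gives the wrong answer. The delayed feedback adds a second integrator, so the weakly excited learner is a system of lightly damped oscillators. The predictor couples these oscillators nonsymmetrically, and random variation of the regressor pumps energy into them. Neither effect becomes negligible relative to the damping.

Both mechanisms are known in mechanics. The first is flutter (Bolotin, 1963). The second is random parametric resonance (Ariaratnam and Srikantaiah, 1978; Arnold et al., 1986; Khasminskii and Moshchuk, 1998), and the variance term in our scalar formula is the classical one for a random oscillator. The proofs use perturbed Lyapunov functions (Blankenship and Papanicolaou, 1978; Kushner, 1984) and the diagonal scaling of Fisher and Fuller (1958). These tools become applicable through a reduction of the delay system that is uniform in its time constant.

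The paper makes three contributions, under the assumptions of Section 2. First, it finds the leading term of the mean-square growth rate at small amplitude, with matching upper and lower bounds, unless the averaged matrix has real spectrum and is defective. Second, for one parameter it finds the almost-sure and all positive-moment thresholds. Third, under pathwise PE it shows when the time constant must grow as the signal weakens, and how to choose gains for which it need not. To our knowledge, these are the first necessary conditions for stability of this learner, and the first sufficient conditions that hold down to zero amplitude.

Section 2 formulates the problem, and Section 3 contains the theorems and proofs. Section 4 evaluates the thresholds on examples, and Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, and $\succ$, $\succeq$ order symmetric matrices. The *abscissa* of a linear map is the largest real part of its eigenvalues. We write $(f*g)(t)=\int_0^t f(r)g(t-r)\,dr$ and $\langle\xi\rangle=\lim_{t\to\infty}t^{-1}\int_0^t\mathbb E\,\xi(s)\,ds$. The symbol $\mathbb E_t$ denotes expectation given the regressor up to time $t$, with the usual augmented filtration. Positive deterministic constants $C,c$ may change from line to line.

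## 2. Problem and Objective Statement

Consider the plant $\dot x=f(x,u,t)+\sqrt\varepsilon\,\Phi(t)\theta(t)$, where $\Phi(t)\in\mathbb R^{n\times p}$ and $\varepsilon\in(0,1]$ is the relative excitation power. The learner of Yuan and Zhou (2026), supplied with the actual regressor $\sqrt\varepsilon\,\Phi$, is

$$
\begin{aligned}
\dot{\hat x}&=f(x,u,t)+\sqrt\varepsilon\,\Phi\hat\theta-K(\hat x-x),\\
\dot{\hat\theta}&=-\sqrt\varepsilon\,\Gamma\Phi^\top(\hat x-x)+\hat v,\\
\tau\dot{\hat v}&=-\hat v+\big(\hat\theta(t)-\hat\theta(t-h)\big)/h .
\end{aligned}
$$

Its *tuning* consists of $K,\Gamma\succ0$ and $h,\tau>0$. Put $e_x=(\hat x-x)/\sqrt\varepsilon$, $e_\theta=\hat\theta-\theta$ and $e_v=\hat v-\dot\theta$. When $\ddot\theta=0$, the error $e=(e_x,e_\theta,e_v)$ obeys

$$
\begin{aligned}
\dot e_x&=-Ke_x+\Phi e_\theta,\\
\dot e_\theta&=-\varepsilon\Gamma\Phi^\top e_x+e_v,\\
\tau\dot e_v&=-e_v+\big(e_\theta(t)-e_\theta(t-h)\big)/h .
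\end{aligned}\tag{1}
$$

The initial data are deterministic. They consist of $e_x(0)$, $e_v(0)$ and a continuous history of $e_\theta$ on $[-h,0]$.

**Assumption 1.** The regressor is continuous on $\mathbb R$, is bounded by a constant, and satisfies $\langle\Phi^\top\Phi\rangle\succ0$. In addition, one of the following holds.

(a) It is a deterministic finite sum of sinusoids.

(b) Its law is invariant under a shift by some $T_0>0$, and it is exponentially φ-mixing. That is, $|\mathbb E_tY-\mathbb EY|\le Ce^{-cr}$ almost surely whenever $r\ge0$, $|Y|\le1$ and $Y$ is determined by $\Phi$ on $[t+r,\infty)$.

Case (b) includes deterministic periodic regressors and pulse trains with independent, identically distributed amplitudes. The design results also use the hypothesis of Yuan and Zhou (2026).

**Assumption 2.** There are deterministic $L,T,\mu>0$ such that every sample path satisfies $\|\dot\Phi(t)\|\le L$ and $\int_t^{t+T}\Phi^\top\Phi\,ds\succeq\mu I$ for all $t$.

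For $q>0$, define the growth rate

$$
\chi_q=\sup_{\text{initial data}}\ \limsup_{t\to\infty}\frac1{qt}\log\mathbb E\|e(t)\|^q .
$$

The learner is *mean-square stable* if $\chi_2<0$ and *mean-square unstable* if $\chi_2>0$. For a deterministic regressor, these mean exponential convergence of all solutions and exponential growth of some solution, respectively. The objective is to find the sign of $\chi_2$ for small $\varepsilon$, and to decide whether one tuning can serve all $\varepsilon\in(0,1]$.

## 3. Main Results

The delay and the time constant enter the results through

$$
m=\tau+\frac h2,\qquad \ell=\tau+\frac{h^2}{6m}.
$$

The regressor enters through

$$
A(t)=\Gamma\Phi^\top(t)\int_0^\infty e^{-Kr}\Phi(t-r)\,dr,\qquad
B(t)=\Gamma\Phi^\top(t)\int_0^\infty re^{-Kr}\Phi(t-r)\,dr .
$$

Let $\bar A=\langle A\rangle$, $\bar B=\langle B\rangle$, and

$$
S_{ij,kl}=\lim_{t\to\infty}\frac1t\operatorname{Cov}\Big(\int_0^tA_{ij}\,ds,\ \int_0^tA_{kl}\,ds\Big).
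$$

The limit exists by Step 2 below, and $S=0$ for deterministic regressors.

The matrix $\bar A_0=\Gamma^{-1}\bar A$ has a positive definite symmetric part. Indeed, if $X$ is the integral in the definition of $A$, then $\Phi=\dot X+KX$, so $\xi^\top\bar A_0\xi=\langle(X\xi)^\top KX\xi\rangle$. This vanishes only if $X\xi\equiv0$ almost surely, which forces $\Phi\xi\equiv0$ and hence $\xi=0$. All eigenvalues of $\bar A$ therefore have positive real parts, and the classical averaging test is always passed.

When $\bar A$ is diagonalizable with real eigenvalues, we express $A$, $B$ and $S$ in an eigenbasis, so that $\bar A=\operatorname{diag}(a_1,\dots,a_p)$. Let $\Pi$ set to zero the matrix entries $(i,k)$ with $a_i\ne a_k$. On the symmetric matrices $P$ that commute with $\bar A$, define

$$
\mathcal TP=\tfrac12\bar A^{-1}\Pi(\bar B^\top P+P\bar B)+\tfrac12\bar A^{-2}\Pi\,\mathcal S(P),\qquad
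\mathcal S(P)_{jl}=\sum_{i,k}S_{ij,kl}P_{ik}.
$$

Let $\ell_c$ be the abscissa of $\mathcal T$. It does not depend on $h$, $\tau$ or $\varepsilon$. If the $a_i$ are distinct, it is the largest real eigenvalue of the $p\times p$ matrix

$$
\mathcal T_{ji}=\mathbf 1_{\{i=j\}}\frac{\bar B_{jj}}{a_j}+\frac{S_{ij,ij}}{2a_j^2}.\tag{2}
$$

**Theorem 1.** *Under Assumption 1, fix any tuning and let $\varepsilon\to0$.*

*(i) If $\bar A$ has a nonreal eigenvalue, then*

$$
\chi_2=(\alpha+o(1))\sqrt{\varepsilon/m},\qquad \alpha=\max_{a\in\operatorname{spec}\bar A}|\operatorname{Im}\sqrt a|>0 .
$$

*(ii) If $\bar A$ is diagonalizable with real eigenvalues, then*

$$
\chi_2=(\Lambda+o(1))\frac{\varepsilon}{2m},
$$

*where $\Lambda$ is the abscissa of $\mathcal M:P\mapsto\bar A(\mathcal TP-\ell P)$. For all sufficiently small $\varepsilon$, the learner is mean-square stable if $\ell>\ell_c$ and mean-square unstable if $\ell<\ell_c$.*

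*(iii) If $p=1$, write $a=\bar A$, $b=\bar B$ and $S=S_{11,11}$. For each $q>0$,*

$$
\chi_q=\frac{\varepsilon a}{2m}(\ell_q-\ell)+O(\varepsilon^{3/2}),\qquad
\ell_q=\frac ba+\frac{(q+2)S}{8a^2}.
$$

*With $q=0$, the same expression is an almost-sure upper bound on $\limsup t^{-1}\log\|e(t)\|$ for all initial data. It is an almost-sure lower bound on $\liminf t^{-1}\log\|e(t)\|$ for some initial data.*

*Proof.* There are six steps. The first two are carried out uniformly in $\tau$, for use in Theorem 2.

*Step 1: Reduction to $2p$ variables.* Fix $K,\Gamma,h$ and $\tau_0,R>0$. Suppose that $\tau\ge\tau_0$, that $\varepsilon\tau\le R$, and that $\delta=\sqrt{\varepsilon/m}$ is sufficiently small. The constants $C,\kappa$ and the smallness bound on $\delta$ will not depend on $\varepsilon$, $\tau$ or the initial data. Since $\ell\le m$,

$$
\delta^2\ell\le\varepsilon\le C\delta,\qquad \delta^2\le C\varepsilon,\qquad \varepsilon/\tau\le C\delta^2 .
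$$

Put $\eta=\Gamma\Phi^\top e_x$. We construct an adapted process $z=(y,w)\in\mathbb R^{2p}$ satisfying

$$
\dot y=\delta w-\delta^2\ell\eta,\qquad \dot w=-\delta\eta,\tag{3}
$$

and a stopping time $\sigma\le\infty$ with the following properties. Here $D$ is deterministic, but may depend on $\varepsilon$, $\tau$ and the size of the data.

- **(R1)** For $t\le\sigma$, $\|e(t)\|+\|z(t)\|\le De^{-\kappa t}$.
- **(R2)** For $t\ge\sigma$, we have $z\ne0$, $D^{-1}\|z\|\le\|e\|\le D\|z\|$, and $\|\eta-Ay+\delta Bw\|\le C\varepsilon\|z\|$.
- **(R3)** For $z_0=(y_0,w_0)\ne0$, take the *ramp data* $e_x(0)=0$, $e_v(0)=\delta w_0$, $e_\theta(s)=y_0+\delta w_0s$. Then $\sigma$ is finite and deterministic, and $z(\sigma)\to z_0$ uniformly as $\delta\to0$.

Define $v$ by

$$
mv=\tau e_v+e_\theta-\frac1h\int_{t-h}^te_\theta(s)\,ds .
$$

Equation (1) gives $m\dot v=-\varepsilon\eta$. Let $k_0(r)=\max(1-r/h,0)$ and $k_1(r)=\int_r^\infty k_0$. Integration by parts gives

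$$
\begin{aligned}
k_0*\dot e_\theta&=e_\theta-k_0e_\theta(0)-\frac1h\int_{\max(t-h,0)}^te_\theta\,ds,\\
k_1*\dot v&=\tfrac h2v-k_1v(0)-k_0*v .
\end{aligned}
$$

Put $d=e_v-v$ and substitute $\dot e_\theta=-\varepsilon\eta+v+d$. The result is

$$
\tau d+k_0*d=\varepsilon(k_0-k_1/m)*\eta+\phi,
$$

where $\phi(t)=k_1(t)v(0)-k_0(t)e_\theta(0)+h^{-1}\int_{\min(t-h,0)}^0e_\theta\,ds$. This function is deterministic and supported in $[0,h]$. It vanishes for ramp data.

The Laplace transform of $k_0$ satisfies $\operatorname{Re}\hat k_0(\mathrm j\omega)=(1-\cos\omega h)/(h\omega^2)\ge0$. Hence $\operatorname{Re}\hat k_0\ge0$ in the right half-plane. Also $|\hat k_0'|\le h^2$ for $\operatorname{Re}s\ge-1/h$. Choose

$$
2\kappa=\min\{1/h,\ \tau_0/(2h^2),\ \lambda_{\min}(K)\}.
$$

Then $|\tau+\hat k_0(s)|\ge\tau/2$ for $\operatorname{Re}s\ge-2\kappa$.

Suppose that $\tau g+k_0*g=g_0$, with $g_0$ bounded and supported in $[0,h]$. The Paley–Wiener theorem gives $\|e^{2\kappa t}g\|_{L_2}\le(2/\tau)\|e^{2\kappa t}g_0\|_{L_2}$. The equation itself then yields $\|g(t)\|\le C\tau^{-1}e^{-2\kappa t}\sup\|g_0\|$. Consequently,

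$$
d=\varepsilon G*\eta+d_0,\qquad |G(t)|\le\frac C\tau e^{-2\kappa t},\qquad
\int_0^\infty G=\frac{h/2-h^2/(6m)}{m}=1-\frac\ell m ,
$$

with $d_0$ deterministic. Choose $D_0\ge\|e_x(0)\|$ such that $\|d_0(t)\|+\|\int_t^\infty d_0\|\le D_0e^{-\kappa t}$. Take $D_0=0$ for the data in (R3), and $D_0>0$ otherwise. With $H(r)=\int_r^\infty G$, set

$$
y=e_\theta+\varepsilon H*\eta+\int_t^\infty d_0,\qquad w=v/\delta .\tag{4}
$$

Differentiation proves (3).

We next show that $z(t)$ controls the past of the solution. Write $[g]_t=\sup_{0\le s\le t}e^{\kappa s}\|g(s)\|$. From (1) and (4),

$$
[e_x]_t\le D_0+C[e_\theta]_t,\qquad [e_\theta]_t\le[z]_t+C\varepsilon[e_x]_t+D_0 .
$$

Since $\varepsilon\le C\delta$ is small, both quantities are at most $C([z]_t+D_0)$. Thus $e^{\kappa t}\|\dot z(t)\|\le C\delta([z]_t+D_0)$.

Suppose that $[z]_t>\max(e^{\kappa t}\|z(t)\|,D_0)$. The supremum is then attained at some $s<t$. There the derivative of $e^{\kappa s}\|z(s)\|$ is at least $(\kappa-2C\delta)[z]_s>0$, a contradiction. With $N(t)=\|z(t)\|+D_0e^{-\kappa t}$, it follows that for $0\le r\le t$,

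$$
\|z(t-r)\|+\|e(t-r)\|\le Ce^{\kappa r}N(t),\qquad \|\dot z(t)\|\le C\delta N(t).\tag{5}
$$

Integrating (3) backward and using (4) gives

$$
\|e_\theta(t-r)-y(t)+\delta rw(t)\|\le Ce^{\kappa r}\big(\varepsilon N(t)+D_0e^{-\kappa t}\big).
$$

Insert this in $e_x(t)=e^{-Kt}e_x(0)+\int_0^te^{-Kr}\Phi(t-r)e_\theta(t-r)\,dr$, and extend the two leading integrals to infinity. We obtain

$$
\|\eta-Ay+\delta Bw\|\le C(\varepsilon+e^{-\kappa t})\|z\|+CD_0e^{-\kappa t}.\tag{6}
$$

Now set $t_\delta=(2/\kappa)\log(1/\delta)$ and

$$
\sigma=\inf\{t\ge t_\delta:\ \delta^2\|z(t)\|\ge D_0e^{-\kappa t}\}.
$$

Property (R1) follows from this definition, (5) and Gronwall's inequality on $[0,t_\delta]$. By (5), $e^{\kappa t}\|z(t)\|$ is positive and increasing after $\sigma$, so the defining inequality persists. For $t\ge\sigma$ we therefore have $e_\theta=y+O(\delta\|z\|)$ and $e_v/\delta=w+O(\delta\|z\|)$. Together with (5) and (6), this proves (R2). For ramp data, $z(0)=z_0$, $\sigma=t_\delta$ and $\|\dot z\|\le C\delta\|z\|$. Since $\delta t_\delta\to0$, (R3) follows.

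*Step 2: Averaging.* A *corrector* of a process $\xi$ is a bounded, adapted, right-continuous process $\psi$ such that $\psi(t)+\int_0^t(\xi-\langle\xi\rangle)\,ds$ is a martingale. Put $\tilde A=A-\bar A$. We claim that $A$ has a corrector $\Psi$, that the entries of $B$ and $\Psi$ and the products $\Psi_{ij}\tilde A_{kl}$ also have correctors, and that

$$
\langle\Psi\rangle=0,\qquad \langle\Psi_{ij}\tilde A_{kl}+\Psi_{kl}\tilde A_{ij}\rangle=S_{ij,kl}.\tag{7}
$$

Under Assumption 1(a), all these functions are finite trigonometric sums. Take the zero-mean antiderivative of $\langle\xi\rangle-\xi$ as the corrector. The second average in (7) is that of $-(\Psi_{ij}\Psi_{kl})'$, and so is zero.

Under Assumption 1(b), call a bounded adapted process $\xi$ *forgetful* if $\mathbb E\xi$ is $T_0$-periodic and $\xi^\circ=\xi-\mathbb E\xi$ satisfies $|\mathbb E_t\xi^\circ(s)|\le Ce^{-c(s-t)}$ for $s\ge t$. Such a process has the corrector $\psi^{\rm p}+\psi^\circ$. Here $\psi^{\rm p}$ is the zero-mean antiderivative of $\langle\xi\rangle-\mathbb E\xi$, and $\psi^\circ(t)=\int_t^\infty\mathbb E_t\xi^\circ(s)\,ds$. Forgetfulness is preserved by sums and by multiplication by bounded deterministic $T_0$-periodic functions.

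Truncating the defining integrals at $r=(s-t)/2$ shows that $A$ and $B$ are forgetful. So is $\Psi^\circ$, by the tower property. Moreover,

$$
\mathbb E_t[\Psi^\circ_{ij}(s)A^\circ_{kl}(s)]=\int_s^\infty\mathbb E_t[A^\circ_{ij}(r)A^\circ_{kl}(s)]\,dr .
$$

The integrand is $O(e^{-c(r-s)})$, by conditioning at time $s$. It differs from its mean by $O(e^{-c(s-t)})$, by truncation. Thus this product is forgetful too. Taking means and symmetrizing shows that the limit $S_{ij,kl}$ exists and equals $\langle\Psi^\circ_{ij}A^\circ_{kl}+\Psi^\circ_{kl}A^\circ_{ij}\rangle$. In (7), the mixed terms have mean zero and the periodic terms form a derivative. This proves the claim.

Say that $Y$ has *drift* $g$ if $Y(t)-Y(\sigma)-\int_\sigma^tg\,ds$, set to zero for $t\le\sigma$, is a martingale. Let $\psi$ be a corrector of $\xi$, and let $F$ be smooth away from the origin and homogeneous of degree $q$. Integration by parts shows that $\psi F(z)$ has drift

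$$
-(\xi-\langle\xi\rangle)F(z)+\psi\,\nabla F(z)\cdot\dot z,\tag{8}
$$

whose last term is $O(\delta\|z\|^q)$. All the processes involved are bounded on bounded time intervals, so no integrability issue arises.

Let $V$ be smooth away from the origin, with $\nabla V$ homogeneous of degree $q-1$, where $q\ge0$. Define

$$
\nu=\delta\ell,\qquad J_\nu=\begin{bmatrix}-\nu\bar A&I\\-\bar A&0\end{bmatrix},\qquad \mathcal J_\nu V=\nabla V\cdot J_\nu z .
$$

By (3) and (R2), $\dot z=\delta J_\nu z-\delta(\nu\tilde Ay,\tilde Ay)+O(\delta^2\|z\|)$, and $\nu\le C$. Removing the terms in $\tilde A$ by (8) gives a process $Y=V(z)+O(\delta\|z\|^q)$ with drift

$$
\delta\mathcal J_\nu V+O(\delta^2\|z\|^q).\tag{9}
$$

This holds uniformly over the range of Step 1.

For fixed $\tau$ we go one order further, using $\varepsilon=m\delta^2$. Put $\mathcal N_{ij}=y_j\,\partial/\partial w_i$. By (8), the drift of $V-\delta\sum\Psi_{ij}\mathcal N_{ij}V$ is, up to $O(\delta^3\|z\|^q)$,

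$$
\delta\mathcal J_0V+\delta^2\Big[Bw\cdot\nabla_wV-\ell Ay\cdot\nabla_yV-\sum\Psi_{ij}\mathcal J_0\mathcal N_{ij}V+\sum\Psi_{ij}\tilde A_{kl}\mathcal N_{kl}\mathcal N_{ij}V\Big].
$$

A second use of (8) replaces each coefficient in the bracket by its average. The operators $\mathcal N_{ij}$ commute, so (7) gives a process $Y=V(z)+O(\delta\|z\|^q)$ with drift

$$
\delta\mathcal J_0V+\delta^2\mathcal LV+O(\delta^3\|z\|^q),\tag{10}
$$

where

$$
\mathcal L=\bar Bw\cdot\nabla_w-\ell\bar Ay\cdot\nabla_y+\frac12\sum S_{ij,kl}\,y_jy_l\frac{\partial^2}{\partial w_i\partial w_k}.
$$

*Step 3: From drifts to growth rates.* Let $q>0$ and $|Y|\le C\|z\|^q$. Take expectations of $e^{-\lambda t}Y(t)$ on $\{\sigma\le t\}$ and use (R1)–(R3). This gives two tests.

- **(U)** If, for all data, $Y\ge c\|z\|^q$ and the drift is at most $\lambda Y$, where $\lambda\ge-q\kappa$, then $\chi_q\le\lambda/q$.
- **(L)** If, for some ramp data, $Y(\sigma)\ge c$ and the drift is at least $\lambda Y$, then $\chi_q\ge\lambda/q$.

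In (U), the starting value $e^{-\lambda\sigma}Y(\sigma)$ is bounded by (R1), which also controls the event $\{\sigma>t\}$.

To construct quadratic test functions, let $\mathcal G$ be a linear map on the symmetric matrices with a given block-diagonal structure. Suppose that $e^{t\mathcal G}$ preserves positive semidefiniteness for $t\ge0$, and let $\lambda_0$ be the abscissa of $\mathcal G$. The Perron–Frobenius theorem for cones gives $0\ne P_0\succeq0$ with $\mathcal GP_0=\lambda_0P_0$ (Schneider and Vidyasagar, 1970). Two consequences follow.

- **(P1)** If $\lambda>\lambda_0$, then $P=\int_0^\infty e^{t(\mathcal G-\lambda)}I\,dt\succ0$ satisfies $\mathcal GP\prec\lambda P$.
- **(P2)** If $\lambda<\lambda_0$ is not an eigenvalue and $c>0$ is small, then $P=P_0+c(\mathcal G-\lambda)^{-1}I$ has a positive eigenvalue and satisfies $\mathcal GP\succ\lambda P$.

*Step 4: Proof of (i).* The eigenvalues of $J_0$ are $\pm\mathrm j\sqrt a$ with $a\in\operatorname{spec}\bar A$. Hence $\mathcal GP=J_0^\top P+PJ_0$ has abscissa $2\alpha$. Apply (9) to $V=z^\top Pz$, with $P$ from (P1) or (P2). The inequalities there are strict and $\nu\to0$. For small $\delta$, the drift is therefore at most $\delta\lambda Y$ in the first case and at least $\delta\lambda Y$ in the second. In the second case, choose ramp data with $V(z_0)>0$. Tests (U) and (L) give $\chi_2/\delta\to\alpha$.

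*Step 5: Proof of (ii).* Express $y,w,\eta$ in the eigenbasis, which changes only constants. For symmetric $P$ commuting with $\bar A$, put $V_P=y^\top P\bar Ay+w^\top Pw$. Then $\mathcal J_0V_P=0$ and

$$
\mathcal LV_P=w^\top(\bar B^\top P+P\bar B)w+y^\top\big(\mathcal S(P)-2\ell\bar A^2P\big)y .
$$

Along $\dot z=J_0z$, the pair $(y_i,w_i)$ oscillates with frequency $\sqrt{a_i}$. For symmetric $Q$, the time averages of $w^\top Qw$ and $y^\top Qy$ are therefore $V_{\Pi Q/2}$ and $V_{\bar A^{-1}\Pi Q/2}$. Thus $\mathcal LV_P$ averages to $V_{\mathcal MP}$.

On quadratic forms, $\mathcal J_0$ is diagonalizable with imaginary eigenvalues, so a form differs from its average by an element of the range of $\mathcal J_0$. Choose a quadratic form $V'$ with $\mathcal LV_P+\mathcal J_0V'=V_{\mathcal MP}$. Applying (10) to $V_P+\delta V'$ gives $Y=V_P+O(\delta\|z\|^2)$ with drift

$$
\delta^2V_{\mathcal MP}+O(\delta^3\|z\|^2).
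$$

The map $\mathcal S$ preserves positive semidefiniteness, because $\mathcal S(P)=\lim t^{-1}\mathbb E[Z_t^\top PZ_t]$ with $Z_t=\int_0^t(A-\mathbb EA)\,ds$. Each of $\mathcal T$ and $\mathcal M$ is thus the sum of a positive map and a map $P\mapsto F^\top P+PF$ with $F$ block diagonal. By the Lie product formula, both satisfy the hypothesis on $\mathcal G$. Arguing as in Step 4 with $\mathcal G=\mathcal M$ gives $\chi_2/\delta^2\to\Lambda/2$.

If $\ell>\ell_c$, then (P1) for $\mathcal T$ gives $P\succ0$ with $\mathcal MP\preceq-cP$. Hence $e^{t\mathcal M}P\preceq e^{-ct}P$ and $\Lambda<0$. If $\ell<\ell_c$, the Perron eigenvector $P_0$ of $\mathcal T$ satisfies $\mathcal MP_0=(\ell_c-\ell)\bar AP_0\succeq cP_0$. Hence $\Lambda>0$.

*Step 6: Proof of (iii).* Write $\sqrt a\,y=r\cos\varphi$ and $w=r\sin\varphi$, so that $\mathcal J_0=-\sqrt a\,\partial_\varphi$. Take $V=r^q/q$ for $q>0$, and $V=\log r$ for $q=0$. Direct differentiation gives

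$$
\mathcal LV=\frac{r^q}2\Big[2b\sin^2\varphi-2\ell a\cos^2\varphi+\frac Sa\cos^2\varphi\,\big(1+(q-2)\sin^2\varphi\big)\Big].
$$

The bracket has mean $a(\ell_q-\ell)$ over $\varphi$. Its oscillating part is removed by adding $\delta r^qg(\varphi)$ to $V$, for a suitable trigonometric polynomial $g$. By (10), there is $Y=V+O(\delta r^q)$ with drift

$$
\big(\tfrac12\delta^2a(\ell_q-\ell)+O(\delta^3)\big)r^q .
$$

For $q>0$, tests (U) and (L) finish the proof.

For $q=0$, the martingale part of $Y$ has bounded increments on unit intervals. It is $o(t)$ almost surely, by Azuma's inequality and the Borel–Cantelli lemma. This gives both bounds on $\{\sigma<\infty\}$, and in particular for ramp data. On $\{\sigma=\infty\}$, the upper bound follows from (R1). ∎

Since $\ell_q$ grows with $q$, a positive $S$ rules out the uniform stability that the small-gain theorem provides.

**Corollary 1.** *Under Assumption 1, let $p=1$ and $S>0$. For every tuning and each sufficiently small $\varepsilon$, system (1) is almost surely not uniformly stable with respect to the starting time.*

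*Proof.* Choose $q$ with $\ell_q>\ell$. For small $\varepsilon$, some initial data give an unbounded $q$th moment. Let $M_i$ be the supremum of $\|e\|$ when these data are imposed at time $iT_0$. Then $\mathbb P(M_0>M)>0$ for every $M$. The sequence $(M_i)$ is stationary, and it is ergodic by mixing. Hence $\sup_iM_i=\infty$ almost surely. ∎

We now let the tuning vary.

**Theorem 2.** *Under Assumptions 1 and 2, fix $K\succ0$ and $h>0$.*

*(i) Fix $\Gamma$ such that $\bar A$ has a nonreal eigenvalue, and put*

$$
\nu_c^2=\max_{a\in\operatorname{spec}\bar A}\frac{(\operatorname{Im}a)^2}{|a|^2\operatorname{Re}a}.
$$

*Given $\tau_0,\zeta>0$, the following holds for all sufficiently small $\varepsilon$, uniformly in $\tau\ge\tau_0$. The learner is mean-square unstable if $\varepsilon\tau\le\nu_c^2-\zeta$, and mean-square stable if $\varepsilon\tau\ge\nu_c^2+\zeta$.*

*(ii) Fix $\Gamma$ such that $\bar A$ is diagonalizable with real eigenvalues. There are $\tau_*,c>0$ such that*

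$$
\chi_2\le-c\min(\varepsilon,1/\tau)\qquad\text{for all }\tau\ge\tau_*\text{ and all }\varepsilon\in(0,1].
$$

*(iii) The gain $\Gamma=\operatorname{diag}(1,\rho,\dots,\rho^{p-1})$ satisfies the hypothesis of (ii) for every sufficiently small $\rho>0$. Thus each such regressor admits a single tuning that is mean-square stable for all $\varepsilon\in(0,1]$.*

*Proof.* There are four steps.

*Step 1: Large $\varepsilon\tau$.* Consider the first two equations of (1) with $e_v=0$. The function $W=\varepsilon\|e_x\|^2+e_\theta^\top\Gamma^{-1}e_\theta$ satisfies $\dot W=-2\varepsilon e_x^\top Ke_x$. Put $E=\int_t^{t+T}\|e_x\|^2ds$. On $[t,t+T]$ we have $\|e_\theta(s)-e_\theta(t)\|\le C\sqrt E$. Integrating the equation for $e_x$ therefore gives

$$
\int_t^{t+T}\Big\|e_x(t)+\int_t^s\Phi(r)\,dr\ e_\theta(t)\Big\|^2ds\le CE .
$$

The left side is at least $c(\|e_x(t)\|^2+\|e_\theta(t)\|^2)$. Otherwise, the Arzelà–Ascoli theorem would give a limiting regressor that satisfies the PE inequality on a window and annihilates a nonzero vector there.

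It follows that $W(t+T)\le(1-c\varepsilon)W(t)$. The transition matrix for $(\sqrt\varepsilon\,e_x,e_\theta)$ is thus bounded by $Me^{-\lambda\varepsilon(t-s)}$, with $M,\lambda$ deterministic and independent of $\varepsilon\in(0,1]$.

Theorem 1 of Yuan and Zhou (2026), with the gain bounds in Step 1 of its proof, now gives exponential decay at rate $1/(4\tau)$ whenever $\lambda\varepsilon\tau>\frac14+Me^{h/(4\tau)}$. Its constants are the same for all sample paths. Since $\tau\ge\varepsilon\tau$, there is an $R$ such that $\chi_2\le-1/(4\tau)$ whenever $\varepsilon\tau\ge R$. From now on, assume $\varepsilon\tau\le R$.

*Step 2: Proof of (i).* The eigenvalues of $J_\nu$ are the roots of $s^2+\nu as+a$ with $a\in\operatorname{spec}\bar A$. For real $a$ and $\nu>0$, both roots are stable. For nonreal $a$, a root $\mathrm j\omega$ requires $1/a=\omega^{-2}+\mathrm j\nu/\omega$, and hence $\nu^2=(\operatorname{Im}a)^2/(|a|^2\operatorname{Re}a)$. One root is unstable at $\nu=0$. For large $\nu$, the roots $-\nu a+O(1/\nu)$ and $-1/\nu+O(\nu^{-3})$ are stable. The abscissa of $J_\nu$ is therefore positive for $0\le\nu<\nu_c$ and negative for $\nu>\nu_c$.

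Now $|\nu^2-\varepsilon\tau|\le\varepsilon h/2$. For small $\varepsilon$, the values of $\nu$ in question lie in a compact set that excludes $\nu_c$. At each such value, apply (P1) with $\lambda<0$, or (P2) with $\lambda>0$, to $\mathcal GP=J_\nu^\top P+PJ_\nu$. The strict inequalities persist for nearby $\nu$, so finitely many matrices $P$ suffice. The uniform estimate (9), with (U) and (L), proves (i).

*Step 3: Proof of (ii).* Take $\tau_0=1$. We have $\delta\le\sqrt R/\tau$, so (9) applies for all large $\tau$, whatever the value of $\varepsilon$. Also $\nu^2\le R+h/2$. In the eigenbasis, take $V=y^\top\bar Ay+\|w\|^2-c_0\nu\,y^\top w$. Then

$$
\mathcal J_\nu V=-2\nu\|\bar Ay\|^2-c_0\nu\big(\|w\|^2-\nu w^\top\bar Ay-y^\top\bar Ay\big).
$$

For a small fixed $c_0$, the forms $V$ are uniformly positive definite and $\mathcal J_\nu V\le-c_1\nu\|z\|^2$. By (9), the drift of $Y$ is at most

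$$
-\delta^2(c_1\ell-C)\|z\|^2,
$$

where $c_1$ and $C$ do not depend on $\varepsilon$ or $\tau$. Choose $\tau_*\ge\max(1,h,2C/c_1)$ large enough for (9) to apply. For $\tau\ge\tau_*$, the drift is at most $-\frac14c_1\varepsilon\|z\|^2$, and (U) gives $\chi_2\le-c\varepsilon$. Step 1 covers the remaining range.

*Step 4: Proof of (iii).* This is the argument of Fisher and Fuller (1958). The leading principal minors $\Delta_i$ of $\bar A_0$ are positive, because its symmetric part is positive definite. Put $\Delta_0=1$. The sum of the principal minors of order $i$ of $\Gamma\bar A_0$ is $\rho^{i(i-1)/2}(\Delta_i+O(\rho))$.

Substitute $s=\rho^{k-1}x$ in the characteristic polynomial and divide by the lowest power of $\rho$. The limit as $\rho\to0$ is $\pm x^{p-k}(\Delta_{k-1}x-\Delta_k)$, and its simple positive root persists for small $\rho$. Hence $\bar A$ has the distinct real eigenvalues $\rho^{k-1}(\Delta_k/\Delta_{k-1}+o(1))$, $k=1,\dots,p$. ∎

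*Remark 1.* As $\varepsilon\to0$, the conventional subsystem from $e_v$ to $e_\theta$ tends to an integrator on every finite interval, so its gain diverges. The small-gain condition therefore fails eventually for every fixed tuning. Theorem 2 shows that the sufficient scaling $\tau\ge R/\varepsilon$ has the correct order in case (i) and is unnecessary in case (ii).

*Remark 2.* A constant acceleration $\ddot\theta$ adds the input $-m\ddot\theta$ to the third equation of (1). It is therefore natural to compare tunings at equal $m$. We have

$$
\frac\ell m=1-\frac h{2m}+\frac{h^2}{6m^2}\in\Big[\frac58,1\Big).
$$

The minimum occurs at $h=6\tau$, and the value $1$ is approached only as $h\to0$. At equal $m$, the delay always reduces the margin $\ell-\ell_c$.

*Remark 3.* The upper estimates above do not depend on the starting time. In the stable cases they give $(\mathbb E\|e(t)\|^2)^{1/2}\le M'e^{-\beta(t-t_0)}$ for data of unit size at any $t_0$. Let $\theta$ be deterministic with $\|\ddot\theta\|\le\bar d$. The input to the third equation of (1) is then at most $m\bar d$ in norm (Yuan and Zhou, 2026). Superposition and Minkowski's inequality bound the ultimate root-mean-square error by $M'm\bar d/(\beta\tau)$. The constants $M'$ and $\beta$ depend on $\varepsilon$.

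## 4. Numerical Studies

We evaluate the thresholds at the tuning used by Yuan and Zhou (2026): $K=10$, $\Gamma=150I$, $h=0.55$ and $\tau=1.10$. This gives $\ell\approx1.137$. We take $n=1$. All numbers come from the formulas of Section 3 and concern sufficiently small $\varepsilon$; no simulations are involved.

### 4.1 A sinusoidal regressor

Let $\Phi(t)=[\cos10t,\ \sin10t]$. Then

$$
\bar A=\frac{\Gamma}{40}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad
\bar B=\frac{\Gamma}{400}\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

For every scalar gain, the eigenvalues of $\bar A$ are nonreal. The learner therefore has exponentially growing solutions at small amplitude, for every $h$ and $\tau$. The conventional estimator converges at every amplitude. With $\Gamma=150I$, the critical time constant is asymptotic to $2/(15\varepsilon)$.

Now lower one gain, taking $\Gamma=\operatorname{diag}(150,25)$. The eigenvalues become $15/8$ and $5/2$, with eigenvectors $(2,1)$ and $(3,1)$. The diagonal entries of (2) are $0.4$ and $-0.3$. Thus $\ell_c=0.4<\ell$, and the original $h$ and $\tau$ give exponential convergence at all small amplitudes.

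### 4.2 Random pulses

Let $g$ be the pulse of Yuan and Zhou (2026). It has period $2$, equals $(1-\cos2\pi t)/2$ on $[0,1]$, and vanishes on $[1,2]$. Let $\Phi(t)=g(t)\phi_i^\top$ on $[2i,2i+2)$, with independent, identically distributed bounded vectors $\phi_i$. Then

$$
\int_{2i}^{2i+2}A\,dt=\Gamma\sum_{j\ge0}\beta_j\,\phi_i\phi_{i-j}^\top,
$$

where

$$
\beta_0=\frac14\Big[\frac1K+\frac{K}{2(K^2+4\pi^2)}-\frac{16\pi^4(1-e^{-K})}{K^2(K^2+4\pi^2)^2}\Big].
$$

At $K=10$, we have $-\partial_K\log\beta_0\approx0.083$. The overlap terms satisfy $\sum_{j\ge1}\beta_j<10^{-6}\beta_0$ and do not affect the digits below.

First let the entries of $\phi_i\in\mathbb R^p$ be independent fair signs. Then $\bar A$, $\bar B$ and $\mathcal S(I)$ are multiples of $I$, so $I$ is a Perron eigenvector of $\mathcal T$. Since $\mathbb E(\phi_i\phi_i^\top-I)^2=(p-1)I$,

$$
\ell_c\approx0.083+(p-1).
$$

The learner is mean-square stable for $p\le2$ and unstable for $p\ge3$, although the averaged matrix is the same multiple of $I$ in every dimension.

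Next let $p=1$, with $\phi_i=1$ with probability $\pi_1$ and $\phi_i=0.1$ otherwise. Every sample path satisfies Assumption 2, and

$$
\ell_q\approx0.083+\frac{q+2}{4}\cdot\frac{\operatorname{Var}(\phi_i^2)}{(\mathbb E\phi_i^2)^2}.
$$

**Table 1.** Weak-excitation behavior for scalar random pulses, with $\ell\approx1.137$.

| $\pi_1$ | $\ell_0$ | $\ell_2$ | Almost surely | Mean square |
|---|---|---|---|---|
| 0.6 | 0.41 | 0.73 | convergent | stable |
| 0.4 | 0.80 | 1.51 | convergent | unstable |
| 0.2 | 1.9 | 3.71 | divergent for ramp data | unstable |

By Corollary 1, uniform stability fails almost surely in all three rows.

## 5. Conclusion

For the regressors considered here, the delay-enabled learner does not automatically inherit the conventional estimator's tolerance of weak signals. Mean-square stability at all small amplitudes requires a real averaged spectrum. When the averaged matrix is also diagonalizable, stability is decided by comparing $\tau+h^2/(6\tau+3h)$ with $\ell_c$. Under pathwise PE and a bounded regressor derivative, unequal diagonal gains and one sufficiently large time constant give mean-square stability at every amplitude up to the nominal one. The learning law itself needs no change.

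Three cases remain open: the equality $\ell=\ell_c$, a defective averaged matrix with real spectrum, and the almost-sure boundary for random regressors with several parameters.
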